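# How Many Ridge Functions Can Share One Burn-in Period?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a non-linear ridge bandit, finding a first action correlated with the unknown direction has a fixed burn-in cost, of order $d^p$ for the link $|x|^p$ with $p\ge2$. We ask how far this cost can be amortized when $m$ independent directions are learned from one sequence of actions. When each direction returns its own noisy outcome, we prove upper and lower bounds that match up to logarithmic factors for a general class of links. For $|x|^p$ the cost is $d^p\min\{m^{1/(p-1)},d\}$, a direct-sum law with a fractional exponent. When only a noisy sum is returned, the cost is $d^p+md^2$ for $p>2$ and $m\le d/\mathrm{polylog}(d)$. Thus for $p\ge3$ nearly $d$ directions can be learned for the price of one, and our lower bound shows that polynomially more cannot. In particular, observing the sum can be polynomially better than observing every summand at the same noise level.

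## 1 Introduction

Adaptive experiments help because a rough estimate of a parameter tells the learner where the next measurement will be informative. When many parameters must be learned from the same experiments, they compete for this advantage, since an action tuned to one is generic for the others. This happens when one stimulus is shown to a population of neurons, or when a layer of a network is identified from queries.

In the ridge bandit of Rajaraman, Han, Jiao and Ramchandran [RHJR24], an action $a$ in the unit ball returns $f(\langle\theta,a\rangle)$ plus standard normal noise. They call the time needed to reach constant correlation with $\theta$ the *burn-in cost*. For $f(x)=|x|^p$ with $p\ge2$ they show that it is $d^p$ up to logarithms, while nonadaptive designs need $d^{p+1}$. They leave sums of ridge functions as an open direction.

We let $\theta_1,\dots,\theta_m$ be independent and uniform on $\mathbb S^{d-1}$. In round $t$ the learner, who knows $f$, adaptively chooses one action $a_t\in\mathbb B^d$. We consider two kinds of feedback, with all noises independent $\mathcal N(0,1)$.

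1. **Separate feedback:** the learner sees $r_{t,i}=f(\langle\theta_i,a_t\rangle)+z_{t,i}$ for every $i\in[m]$.
2. **Summed feedback:** the learner sees $r_t=\sum_{i=1}^m f(\langle\theta_i,a_t\rangle)+z_t$.

**Definition 1 (Joint burn-in cost).** After $T\ge1$ rounds the learner lists unit vectors $\widehat\theta_1,\dots,\widehat\theta_m$. Direction $i$ is *found* if $\max_j|\langle\theta_i,\widehat\theta_j\rangle|\ge1/2$. The costs $T^\star_{\rm sep}$ and $T^\star_{\rm sum}$ are the smallest $T$ for which some learner finds at least $m/2$ directions in expectation.

Take the cubic link $f(x)=x^3$. The single-direction theory gives $d^3\lesssim T^\star_{\rm sep}\lesssim md^3$. Neither bound is the right answer, and the two kinds of feedback behave differently:

| Number of directions | $T^\star_{\rm sep}$ | $T^\star_{\rm sum}$ |
|---|---|---|
| $m\le d/\mathrm{polylog}(d)$ | $\asymp d^3\sqrt m$ | $\asymp d^3$ |
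| $d\le m\le d^2$ | $\asymp d^3\sqrt m$ | $\gtrsim md^2$ |
| $m\ge d^2$ | $\asymp d^4$ | $\gtrsim d^4$ |

For $m$ close to $d$, one scalar per round beats $m$ labelled scalars by a factor $\sqrt d$. This is consistent with data processing, since adding the separate outcomes also adds their noises. But once the other directions are revealed, both models become the same experiment about $\theta_i$. The gap must therefore come from the joint behavior of the directions.

Our contributions are the following.

- We prove lower bounds in both models for every bounded link. The main step limits how many partially learned directions one action can serve.
- Under separate feedback, we match the lower bound for every polynomially bounded $m$ and a general class of links.
- Under summed feedback, we match it for superquadratic links and $m\le d/\mathrm{polylog}(d)$. The algorithm uses noisy gradients to run a Boolean circuit on the hidden coordinates $\langle\theta_i,a\rangle$.

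*Notations.* Let $x_0=d^{-1/2}$ and $L=\log d$, and let $\pi$ be the uniform law on $\mathbb S^{d-1}$. Norms are Euclidean or spectral. Except in Theorem 4, $d$ is large and $m\le d^D$ for a fixed $D$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants and powers of $L$ that depend only on $D$ and the parameters $\alpha,\beta$ below. "With high probability" means with probability $1-d^{-\omega(1)}$, so we take union bounds over polynomially many events without comment.

### 1.1 Bounds on the burn-in cost

**Assumption 1.** The link $f:[-1,1]\to\mathbb R$ is continuous and either even or odd, with $f(0)=0$ and $f(1)=1$. On $(0,1]$ it is $C^2$, with $f'>0$ and $0\le xf''(x)/f'(x)\le\beta$.

This covers $|x|^p$ and $\operatorname{sign}(x)|x|^p$ for all $p\ge1$, as well as links whose exponent changes with the scale. It implies
$$1\le f'(x)/f'(y)\le(x/y)^\beta\quad(0<y\le x\le1),\qquad 1\le f'(1)\le\beta+1.\tag{1}$$

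Set $\rho_{\rm sep}(x)=x^2$ and $\rho_{\rm sum}(x)=1$. For $\bullet\in\{{\rm sep},{\rm sum}\}$ define
$$R_\bullet(x)=f'(x_0)^2+\max_{x_0\le y\le x}f'(y)^2\min\Big\{1,\frac{\rho_\bullet(x)}{my^2}\Big\},\qquad I_\bullet=d^2\int_{x_0}^{1/2}\frac{\mathrm d(x^2)}{R_\bullet(x)}.$$

**Theorem 1 (Weaker version of Theorem 4).** *Under Assumption 1, $T^\star_{\rm sep}\gtrsim I_{\rm sep}$ and $T^\star_{\rm sum}\gtrsim I_{\rm sum}$.*

Here $x$ is the correlation reached so far, and $y$ is the point where the link is probed. The minimum is the fraction of directions that one action can probe at $y$. The term $f'(x_0)^2$ is available to all directions at once. At $m=1$ both integrals reduce to the upper bound of [RHJR24]; our subject is their dependence on $m$.

**Theorem 2.** *Under Assumption 1 and separate feedback, some learner finds all $m$ directions with high probability in $\lesssim I_{\rm sep}$ rounds. Hence $T^\star_{\rm sep}\asymp I_{\rm sep}$.*

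**Example 1.** For $f(x)=|x|^p$ or $\operatorname{sign}(x)|x|^p$,
$$T^\star_{\rm sep}\asymp\begin{cases}d^2\min\{m,d\}^{p-1},&1\le p\le2,\\ d^p\min\{m^{1/(p-1)},d\},&p\ge2.\end{cases}$$
Indeed, $I_\bullet\asymp\max_x d^2x^2/R_\bullet(x)$ by Lemma 8. For $p\le2$ we have $R_{\rm sep}(x)\asymp\max\{1/d,x^2/m\}^{p-1}$, and we take $x=1$. For $p\ge2$ we have $R_{\rm sep}(x)\asymp d^{1-p}+x^{2p-2}/m$, and we take $dx^2=\min\{m^{1/(p-1)},d\}$. Phase retrieval ($p=2$) is the only power for which burn-in costs add up.

Summed feedback requires more non-linearity. A linear link, for instance, reveals only $\sum_i\theta_i$.

**Assumption 2.** For some $\alpha\in(0,1]$, we have $xf''(x)/f'(x)\ge1+\alpha$ on $(0,1]$.

**Theorem 3.** *Under Assumptions 1 and 2, there is $C=C(\alpha,\beta)$ such that the following holds for $m\le d/L^C$. With summed feedback, some learner finds all $m$ directions with high probability in $\lesssim I_{\rm sum}$ rounds. Hence*
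$$T^\star_{\rm sum}\asymp I_{\rm sum}\asymp d^2\int_{x_0}^{1/2}\frac{1+mx^2}{f'(x)^2}\,\mathrm d(x^2).$$

**Example 2.** For the same power links with $p>2$, we get $T^\star_{\rm sum}\asymp d^p+md^2$ when $m\le d/L^C$. For $m\ge d$ and $p\ge3$ we have $R_{\rm sum}(x)\asymp d^{1-p}+x^{2p-4}/m$, so Theorem 1 gives
$$T^\star_{\rm sum}\gtrsim d^p\min\{(m/d)^{1/(p-2)},d\}.$$
Up to logarithms, the number of directions that can be learned for the price of one is $d^{\min\{1,p-2\}}$ under summed feedback, and one under separate feedback.

### 1.2 Related work

**Ridge bandits.** The quadratic and power links were studied in [LH21, HHK+21], and general links in [RHJR24]. Later work develops a general lower bound framework [CFH+24] and attains the known upper bounds by stochastic gradient descent [RH26]. Using a current estimate to move measurements to a steeper part of the link is an idea of [LH21, RHJR24], and Section 3.1 builds on it.

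**Many directions.** The closest result for summed feedback is due to Huang et al. [HHK+21]. For weighted sums of $m$ orthogonal $p$-th powers they prove regret $\widetilde O(\sqrt{d^pmT})$, against a lower bound $\sqrt{d^pT}$. Their goal is the best direction and their weights are unknown, whereas we recover all directions with equal weights. Sums of many ridge functions have also been learned from passive Gaussian data [OSSW24] and from function queries [FVD21]. For matrix–vector queries, [SER18] proves a lower bound linear in the number of eigenvectors sought. In multi-task bandits such as [DHS23], savings come from a shared representation. Our directions are independent and share only the actions.

**Techniques.** Lemma 1 is in the spirit of entropy-efficient measure decompositions [Eld20] and density-restoring partitions [GPW17]. Lemma 3 uses a dyadic decomposition of Rademacher–Menshov type. Recursive splitting of tensor components appears in [VX15], restoration of noisy signals in [vN56], and our gradient estimator in [FKM05]. The truncated $\chi^2$ argument of [SER18, RHJR24] is used in Lemma 5, this time to prove an upper bound.

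## 2 Lower Bounds

Let $d\ge2$ and $m,T\ge1$ be arbitrary. Put $n=mdT$ and $h=C_1\sqrt{(\log n)^3/d}$, where $C_1$ is a large absolute constant. Define the nondecreasing local oscillation
$$\omega(y)=\sup\{|f(u)-f(v)|:\ u,v\in[-1,1],\ |v|\le y,\ |u-v|\le h\},$$
and let
$$W_\bullet(x)=\omega(h)^2+\sup_{h\le y\le x}\omega(2y)^2\min\Big\{1,\frac{\rho_\bullet(x)}{my^2}\Big\}.$$

**Theorem 4.** *Let $f:[-1,1]\to[-1,1]$ be measurable. In either feedback model, for every learner and every $x\in[h,1]$,*
$$\frac1m\sum_{i=1}^m\mathbb P\Big(\max_j|\langle\theta_i,\widehat\theta_j\rangle|>2x\Big)\le\frac{CT\,W_\bullet(x)\log d}{dx^2}+\frac Cd,$$
*where $C$ is an absolute constant.*

As $x$ varies, this bounds the whole learning trajectory of a typical direction.

### 2.1 Information-theoretic insights

Suppose the posterior of $\theta_i$ had mean $\bar\theta_i$ and fluctuations of order $x_0$ in every direction. An action with $\langle\bar\theta_i,a\rangle=y$ would yield about $f'(y)^2/d$ nats, and correlation $x$ requires about $dx^2$ nats. It would remain to count how many directions can have $|\langle\bar\theta_i,a\rangle|\ge y$ at once.

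Near-orthogonality of the $\theta_i$ allows about $1/y^2$. Under separate feedback the $\bar\theta_i$ are driven by independent noises, so they should themselves be nearly orthogonal. Since they have length $x$, this allows only $x^2/y^2$.

Two things need proof. Posteriors need not be concentrated, which we repair in Section 2.2 by revealing extra information. Also, an adaptive learner might try to align the posterior means, which we rule out in Section 2.3.

### 2.2 Flat posteriors

Call a law $\mu$ on $\mathbb S^{d-1}$ with mean $\bar\mu$ *flat* if
$$\mu(\langle\theta-\bar\mu,u\rangle>s)\le e^{1-ds^2/4}\qquad\text{for all unit vectors }u\text{ and all }s\ge0.$$
The prior $\pi$ is flat by Lemma 7(i). By the choice of $h$, every flat law satisfies
$$\mu(|\langle\theta-\bar\mu,a\rangle|>h/2)\le n^{-5}\qquad(a\in\mathbb B^d).\tag{2}$$

The variational formula for relative entropy, applied to $\theta\mapsto d\langle\bar\mu,\theta\rangle$, gives $D_{\rm KL}(\mu\|\pi)\ge d\|\bar\mu\|^2/2$. Therefore
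$$U(\mu):=D_{\rm KL}(\mu\|\pi)-\frac d4\|\bar\mu\|^2\ \ge\ \frac d4\|\bar\mu\|^2.\tag{3}$$

**Lemma 1.** *Let $\theta\sim\mu$ with $U(\mu)<\infty$. There is an almost surely finite adaptive sequence of yes/no questions about $\theta$ after which the posterior $\mu'$ is flat and $\mathbb E\,U(\mu')\le U(\mu)$.*

*Proof.* If $\mu$ is not flat, the set of violating pairs $(u,s)$ is open. Take the first such pair in a fixed countable dense set, and ask whether $\langle\theta-\bar\mu,u\rangle>s$. This event has probability $q$ with $e^{1-ds^2/4}<q<1$.

The expected increase of $D_{\rm KL}(\cdot\|\pi)$ is the binary entropy of $q$, which is at most $q\log(e/q)\le qds^2/4$. The expected increase of $\|\bar\mu\|^2$ is the expected squared displacement of the mean, which is at least $qs^2$. So $U$ does not increase in expectation.

Repeat until the posterior is flat. A violating pair has $4/d<s^2\le4$, so each question raises $\|\bar\mu\|^2$ in expectation by at least $4e^{1-d}/d$. Since $\|\bar\mu\|\le1$, the expected number of questions is finite. Fatou's lemma and $U\ge0$ complete the proof. ∎

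We introduce an observer who sees the learner's random seed and all outcomes. After each outcome, the observer applies Lemma 1 to the posterior of $\theta_i$. The learner does not see the answers.

- Under summed feedback there is one observer for each $i$, who also knows $(\theta_j)_{j\ne i}$.
- Under separate feedback there is a single observer, who processes $r_{t,1},\dots,r_{t,m}$ one at a time. Each such step multiplies the posterior density by a function of one $\theta_i$. So after every step the posterior is a product of flat laws, and only one factor has changed.

In both cases let $\mu_{t,i}$ be the observer's posterior for $\theta_i$ after round $t$. Its mean $\bar\theta_{t,i}$ is a martingale starting at $0$. Put
$$Q_{t,i}=\sum_{s\le t}\|\bar\theta_{s,i}-\bar\theta_{s-1,i}\|^2,\qquad y_{t,i}=|\langle\bar\theta_{t-1,i},a_t\rangle|,$$
and let $\tau_i$ be the first $t$ with $\max\{Q_{t,i},\|\bar\theta_{t,i}\|^2\}\ge x^2$.

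**Lemma 2.** *For every $i$,*
$$dx^2\,\mathbb P(\tau_i\le T)\le4\,\mathbb E\sum_{t\le T}\mathbb 1(t\le\tau_i)\,\omega(y_{t,i})^2+16Tn^{-5}.$$

*Proof.* Condition on the observer's information before round $t$. This determines $a_t$, and the new outcome is equivalent to $f(\langle\theta_i,a_t\rangle)+\mathcal N(0,1)$. The expected increase in relative entropy is the conditional mutual information. By the Gaussian channel bound and (2), it is at most
$$\tfrac12\operatorname{Var}_{\mu_{t-1,i}}f(\langle\theta,a_t\rangle)\le\tfrac12\big(\omega(y_{t,i})^2+4n^{-5}\big).$$
The squared norm of the mean does not decrease in expectation. By Lemma 1, the same bound therefore holds for the expected increase of $U(\mu_{t,i})$.

Let $\tau=\min\{\tau_i,T\}$. Martingale increments are orthogonal, so $\mathbb EQ_{\tau,i}=\mathbb E\|\bar\theta_{\tau,i}\|^2$. By (3),
$$x^2\,\mathbb P(\tau_i\le T)\le2\,\mathbb E\|\bar\theta_{\tau,i}\|^2\le\frac8d\,\mathbb E\,U(\mu_{\tau,i}).$$
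Summing the increments from $U(\pi)=0$ proves the claim. ∎

### 2.3 How many directions can one action serve?

A random vector $X$ is *$\sigma^2$-sub-Gaussian* if $\mathbb Ee^{\langle\lambda,X\rangle}\le e^{\sigma^2\|\lambda\|^2/2}$ for all $\lambda$. The next lemma is a Pythagorean inequality whose error term does not involve the dimension.

**Lemma 3.** *Let $K\ge1$, and let $(V_j)_{0\le j\le2^K}$ be a vector martingale with $V_0=0$. Suppose that for all $j<j'$, the increment $V_{j'}-V_j$ is $\sigma^2$-sub-Gaussian conditionally on the past at time $j$. Then with probability at least $1-Ke^{-u}$,*
$$\|V_{2^K}\|^2\le e\sum_j\|V_j-V_{j-1}\|^2+2eK^2\sigma^2u.$$

*Proof.* Let $Z_\ell$ be the sum of squared increments over the dyadic intervals of length $2^\ell$. Let $A_k,B_k$ be the increments over the two halves of the $k$-th interval of length $2^{\ell+1}$. Then $Z_{\ell+1}=Z_\ell+2\sum_k\langle A_k,B_k\rangle$.

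Conditioning successively at the midpoints of these intervals gives
$$\mathbb E\exp\Big(\lambda\sum_k\langle A_k,B_k\rangle-\frac{\lambda^2\sigma^2}2\sum_k\|A_k\|^2\Big)\le1.$$
Take $\lambda=1/(K\sigma^2)$. By Markov's inequality, $Z_{\ell+1}\le(1+1/K)Z_\ell+2K\sigma^2u$ with probability at least $1-e^{-u}$. Iterate over $\ell=0,\dots,K-1$. ∎

**Lemma 4.** *With probability at least $1-n^{-4}$, for all $t\le T$ and $y\ge h$,*
$$N_t(y):=\#\{i:\ t\le\tau_i,\ y_{t,i}>y\}\le256\,\rho_\bullet(x)/y^2.$$

*Proof.* There are at most $(2m)^s\le n^s$ ways to choose a set $S\subseteq[m]$ of size $s$ together with signs $(\epsilon_i)_{i\in S}$.

*Separate feedback.* Fix a signed set and a round $t$. Let $V$ be the martingale of posterior means of $\sum_{i\in S}\epsilon_i\theta_i$, indexed by the observer's individual steps and held constant after round $t-1$. Take $K=\lceil\log_2n\rceil$.

At every step the posterior is a product of flat laws. By Lemma 7(iii) and conditional Jensen, Lemma 3 applies with $\sigma^2=Cs/d$. Only one factor changes per step, so the squared increments of $V$ sum to $\sum_{i\in S}Q_{t-1,i}$. With $u=8s\log n$ and $C_1$ large, we obtain
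$$\Big\|\sum_{i\in S}\epsilon_i\bar\theta_{t-1,i}\Big\|^2\le e\sum_{i\in S}Q_{t-1,i}+\frac{s^2h^2}2.$$
This holds for all $t$ and all signed sets, except with probability $TK\sum_{s\ge1}n^{-7s}\le n^{-4}$.

Apply it to the set counted by $N_t(y)$, with the signs of $\langle\bar\theta_{t-1,i},a_t\rangle$. Each member has $Q_{t-1,i}<x^2$. Hence $s^2y^2\le esx^2+s^2y^2/2$, that is, $s\le2ex^2/y^2$.

*Summed feedback.* The vector $\sum_{i\in S}\epsilon_i\theta_i$ is $(s/d)$-sub-Gaussian. By Lemma 7(ii) with $u=8s\log n$, all signed sets satisfy
$$\Big\|\sum_{i\in S}\epsilon_i\theta_i\Big\|\le4\sqrt s+sh/4,$$
except with probability $2n^{-7}$. By (2), $|\langle\theta_i-\bar\theta_{t-1,i},a_t\rangle|\le h/2$ for all $t,i$, except with probability $mTn^{-5}$. On these events every index counted by $N_t(y)$ has $|\langle\theta_i,a_t\rangle|>y/2$. Thus $sy/2\le4\sqrt s+sy/4$, and $s\le256/y^2$. ∎

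### 2.4 Proofs of Theorems 4 and 1

If $t\le\tau_i$ then $y_{t,i}<x$. Group the indices dyadically according to $y_{t,i}$. On the event of Lemma 4,
$$\sum_i\mathbb 1(t\le\tau_i)\,\omega(y_{t,i})^2\le m\,\omega(h)^2+\sum_{j\ge0:\,2^jh<x}N_t(2^jh)\,\omega(2^{j+1}h)^2\le CmW_\bullet(x)\log d.$$
Off that event the sum is at most $4m$. Since $dx^2\ge1$, Lemma 2 gives
$$\frac1m\sum_i\mathbb P(\tau_i\le T)\le\frac{CTW_\bullet(x)\log d}{dx^2}+\frac Cd.$$
If $\tau_i>T$, then $\|\bar\theta_{T,i}\|<x$. By (2), the conditional probability that some listed vector has absolute correlation above $2x$ with $\theta_i$ is then at most $mn^{-5}$. This proves Theorem 4.

For Theorem 1, note that $I_\bullet\le d^{2+\beta}$ by (1). We may thus assume $T\le d^{2+\beta}$, so that $h\asymp x_0$. For $h\le y\le1/5$, (1) gives $\omega(2y)\le hf'(3y)\lesssim x_0f'(y)$, and similarly $\omega(h)\lesssim x_0f'(x_0)$. Hence $W_\bullet(x)\lesssim R_\bullet(x)/d$ on $[h,1/5]$.

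By Theorem 4, finding half of the directions requires $T\gtrsim d^2x^2/R_\bullet(x)$ for every such $x$. Lemma 8 completes the proof. ∎

## 3 Algorithm design

Both algorithms perturb a center $u$ that is meant to satisfy $\|u\|\le1/2$. If it does not, they replace it by $0$, so that all actions are legal.

### 3.1 Algorithm for separate feedback

The learner estimates the signs of the coordinates of each $\theta_i$, in blocks of growing size. Estimates from one block are superposed to steer the measurements of the next.

Choose disjoint coordinate blocks $B_0,\dots,B_J$ of sizes $k_j$. Take $k_J=\lfloor d/2\rfloor$ and $k_{j-1}=\lfloor k_j/2\rfloor$ for $j\ge2$, with $k_0=k_1\in[L^2,3L^2]$. Write $\theta_i$ as a normalized Gaussian vector and note that $\sqrt{2/\pi}>0.79$. With high probability, for all $i,j$,
$$\sum_{\ell\in B_j}|\theta_{i\ell}|\ge0.78\,k_jx_0,\qquad\sum_{\ell\in B_j}\theta_{i\ell}^2\le2k_j/d.\tag{4}$$
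Say that $u$ *steers $i$ at level $y\ge x_0$* if $\|u\|\le1/2$ and $\langle\theta_i,u\rangle\ge y/56$.

**Measuring a block.** Suppose $[m]$ is partitioned into groups. Suppose also that each group has a vector $u$, supported on earlier blocks, that steers all its members at level $y$. For each group and each $\ell\in B_j$, play both actions $u\pm e_\ell/2$ for $\lceil L^2d/f'(y)^2\rceil$ rounds. For $i$ in the group, let $\widehat s_{i\ell}$ be the sign of the difference of its two sample means. Put
$$v_i=k_j^{-1/2}\sum_{\ell\in B_j}\widehat s_{i\ell}e_\ell.$$

For $w,t\ge0$ with $w+t\le1$, parity and convexity give
$$f(w+t)-f(w-t)\ge\min\{w,t\}\,f'(\max\{w,t\}).$$
So whenever $|\theta_{i\ell}|\ge x_0/100$, the expected difference has the sign of $\theta_{i\ell}$ and magnitude at least $cx_0f'(y)$. With high probability all these signs are estimated correctly, and (4) yields
$$\langle\theta_i,v_i\rangle\ge0.76\sqrt{k_j/d}.\tag{5}$$

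We also need an independence property. Condition on all magnitudes $|\theta_{i\ell}|$, on the coordinates in earlier blocks, and on earlier outcomes. The pairs $(\operatorname{sign}\theta_{i\ell},\widehat s_{i\ell})$ are then independent over $(i,\ell)\in[m]\times B_j$, and each $\widehat s_{i\ell}$ is a uniform sign. This is because each pair depends on one fresh uniform sign and on its own symmetric noise.

**Steering at level $x_0$.** Estimate the mean outcomes of the actions $\pm e_\ell/2$, $\ell\in B_0$, to accuracy $\frac13[f(0.39x_0)-f(x_0/4)]$. This takes $\lesssim d/f'(x_0)^2$ rounds. Assign each $i$ to the action $u$ with the largest estimate. By (4), $f(\langle\theta_i,u\rangle)\ge f(x_0/4)$.

For odd $f$ this gives $\langle\theta_i,u\rangle\ge x_0/4$. For even $f$ it does so after possibly replacing $\theta_i$ by $-\theta_i$, which changes no outcome and leaves the signs outside $B_0$ independent and uniform. We obtain at most $6L^2$ groups steered at level $x_0$.

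**Steering at a higher level.** Suppose $B_j$ has been measured. Let $x=\sqrt{k_j/d}$ and $2Lx_0\le y\le x$. Split $[m]$ deterministically into $\lceil m/q\rceil$ groups of size at most $q=\lfloor x^2/y^2\rfloor$. For a group $G$ set
$$u_G=\frac1{14\sqrt q}\sum_{i\in G}v_i.$$
By the independence property, the sum is $(q/k_j)$-sub-Gaussian in $\mathbb R^{k_j}$. Lemma 7(ii) gives $\|u_G\|\le1/2$ except with probability $e^{-k_j}$.

Conditionally also on $\theta_i$, the interference $\langle\theta_i,\sum_{i'\in G\setminus\{i\}}v_{i'}\rangle$ is a Rademacher sum of variance at most $2q/d$. With high probability its magnitude is at most $L\sqrt q\,x_0$. By (5), $14\langle\theta_i,u_G\rangle\ge0.76y-Lx_0\ge y/4$. So $u_G$ steers its group at level $y$.

*Proof of Theorem 2.* Measure $B_1$ at level $x_0$, at cost $\lesssim d/f'(x_0)^2$. Given $B_j$, with $x=\sqrt{k_j/d}$, the two ways of measuring $B_{j+1}$ cost
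$$\lesssim\frac{d^2x^2}{f'(x_0)^2}\qquad\text{and}\qquad\lesssim\frac{d^2x^2}{f'(y)^2}\max\Big\{1,\frac{my^2}{x^2}\Big\}.$$
Levels $y<2Lx_0$ have $f'(y)\lesssim f'(x_0)$, so the cheapest option costs $\lesssim d^2x^2/R_{\rm sep}(x)$. There are $O(L)$ blocks, and Lemma 8 bounds the total by $\lesssim I_{\rm sep}$. For the last block, (5) gives $\langle\theta_i,v_i\rangle>1/2$ for every $i$. ∎

### 3.2 Algorithm for summed feedback

Let $\Theta=[\theta_1,\dots,\theta_m]$ and $F(a)=\sum_if(\langle\theta_i,a\rangle)$. The *values of $u$ at scale $x$* are the numbers $t_i=\langle\theta_i,u\rangle/x$. The learner cannot read them, but it can form linear combinations of them. Moreover,
$$\frac{x}{f'(x)}\nabla F(u)=\sum_ix\,\phi_x(t_i)\,\theta_i,\qquad\phi_x(t):=\frac{f'(xt)}{f'(x)}.$$
So one gradient approximately applies $\phi_x$ to all the values at once.

We use this to label each direction by the signs of a few of its coordinates, and then split the directions by label. Smaller sets can be held at larger scales, where gradients are cheaper.

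Fix $\eta=L^{-3}$, $\delta=L^{-C_3}$ and $\zeta=\delta^3$. The constant $C_3$ is large and is chosen after the constant $C_2$ of Lemma 6. The restriction on $m$ in Theorem 3 is
$$16m\le d\zeta^2/L^4.\tag{6}$$
By Lemma 7(iv), $\|\Theta\|=1+o(1)$ with high probability. Assumption 2 gives $|f(t)|\le|t|^{2+\alpha}$ and $|\phi_x(t)|\le|t|^{1+\alpha}$ for $|t|\le1$. In particular $|F|\le\|\Theta\|^2$ on $\mathbb B^d$.

#### 3.2.1 Gradient calls and thresholds

The call $\mathsf{Grad}_x(u)$ draws
$$n_x=\big\lceil L^2d^2x^2/(\delta^4f'(x)^2)\big\rceil$$
independent probes $\xi$, uniform on the sphere of radius $\delta$. It plays $u+\xi$ and $u-\xi$, records the difference $D(\xi)$ of the outcomes, and returns
$$\frac x{f'(x)}\cdot\frac d{2\delta^2n_x}\sum_\xi D(\xi)\,\xi.$$

An argument $u$ is *admissible* if $\|u\|\le1/2$ and its values lie in $[-2,2]$. A *chain* is a sequence of calls with fixed nondecreasing scales in $[x_0,1/3]$, in which each argument is a fixed function of earlier outputs of the chain.

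**Lemma 5.** *For a chain of at most $L^8$ calls, the following holds with high probability. If all arguments are admissible, and the last call has scale $x$ and argument values $t_i$, then it returns $\Theta v+\nu$, where for every $i$:*

- *(a) $|v_i-x\phi_x(t_i)|\le C\delta x_0$;*
- *(b) $\|\nu\|\le\delta$ and $|\langle\theta_i,\nu\rangle|\le\delta x_0$;*
- *(c) $|\langle\theta_i,\Theta v\rangle-v_i|\le\delta^{-2}x\|v\|$.*

*If the last call uses $\lceil x^{-2}\rceil n_x$ probes, then also $\|\nu\|\le\delta x$.*

Part (c) controls the interference between directions even though $v$ depends on $\Theta$. The next lemma builds a sharp threshold from inexact evaluations of $\phi_x$.

**Lemma 6.** *There is $A=L^{C_2}$, with $C_2=C_2(\alpha,\beta)$, such that for each $x\le1/3$ some fixed scalar program has the following properties. It makes at most $L^5$ calls to $\phi_x$. Its first argument is $t_*t$, where $t$ is the input and $0<t_*\le1/L$. All later arguments, and the output, are linear combinations of returned values with absolute coefficient sum at most $A$.*

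*Let $|t|\le L$ and $d^{-\alpha/2}\le\varepsilon\le1/A$. As long as all previous calls have had error at most $\varepsilon$:*

- *(a) the next argument lies in $[-2,2]$, and the output has magnitude at most $1+\eta$;*
- *(b) if $|t|\ge1+\eta$, the output is within $\eta$ of $\phi_x(\operatorname{sign}t)\in\{\pm1\}$;*
- *(c) if $|t|\le1-\eta$, the next argument has magnitude at most $A(|t|+\varepsilon)$, and the output has magnitude at most $A\varepsilon$.*

Both lemmas are proved in Appendix B. Let $\mathsf{Thr}_x(u)$ run this program on vectors, with $\mathsf{Grad}_x$ in place of $\phi_x$. Define
$$\mathsf{And}_{x\to x'}(u,u')=\mathsf{Thr}_{x'}\Big(\frac{2x'}{3x}(u+u')\Big).$$

#### 3.2.2 Splitting the directions

Let $B=\lceil\log_2m\rceil+3$ and $X_\ell=2^{(\ell-B)/2}\zeta/L^2$ for $0\le\ell\le B$. By (6), $X_0\ge x_0$. One run of the algorithm uses $B+1$ coordinate vectors, denoted $e_0,\dots,e_B$. It maintains tables $(u^{k,b})$ indexed by $k\in[B]$ and $b\in\{\pm1\}$.

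**Algorithm 1 (one run).**

1. Set $u^0=\mathsf{Thr}_{x_0}(e_0)$ and $u^{k,b}=\mathsf{Thr}_{x_0}(u^0+be_k/L)$. The current scale is $x=x_0$.
2. While $x<X_0$, let $x'=\min\{\sqrt2x,X_0\}$, replace every entry $u$ by $\mathsf{And}_{x\to x'}(u,u)$, and set $x=x'$. Place the resulting table at the root of a binary tree.
3. For each node $c\in\{\pm1\}^\ell$ with $\ell<B$, give its child $(c,c')$ the table with entries $\mathsf{And}_{X_\ell\to X_{\ell+1}}(u^{k,b},u^{\ell+1,c'})$, computed from the table of $c$.
4. At each leaf $c$, call $\mathsf{Grad}_{X_B}(u^{B,c_B})$ with $\lceil X_B^{-2}\rceil$ times as many probes. Normalize the result to obtain a candidate.

The learner performs $\lceil L^2\rceil$ runs on disjoint sets of coordinates, and then prunes the candidates as described below.

#### 3.2.3 Proof of Theorem 3

**Labels.** Write $\theta_i=g_i/\|g_i\|$ with independent standard Gaussian vectors $g_i$. With high probability, $\sqrt d/\|g_i\|\in[1/2,2]$ and $\sqrt d\,|\theta_{ik}|\le L/2$ for all $i,k$. Fix a run and put $\gamma=4\eta L$. For a node $c$ of depth $\ell$ let
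$$S_c=\{i:\ \text{there is }s\in\{\pm1\}\text{ with }sc_jg_{ij}>-\gamma\text{ for all }1\le j\le\ell\}.$$
The indices belong to $S_c$ independently, each with probability at most $2(1/2+\gamma)^\ell\le3\cdot2^{-\ell}$. So with high probability $|S_c|\le L^22^{B-\ell}$ for all nodes. For $\ell<B$ this gives
$$X_{\ell+1}\sqrt{|S_c|}\le2\zeta/L.\tag{7}$$

Let $s_i$ be the sign of $\langle\theta_i,u^0\rangle$, with $\operatorname{sign}0=1$. Put $\varepsilon=(C+2)\delta$, with $C$ from Lemma 5(a). Call a gradient call *accurate* if its output values are within $\varepsilon$ of $\phi_x$ applied to its argument values.

**The tables.** Suppose all calls so far are accurate. We claim that the values $t_i^{k,b}$ of the table at a node $c$ of depth $\ell$ satisfy:

- (I) $|t_i^{k,b}|\le1+\eta$.
- (II) $|t_i^{k,b}|\le A\varepsilon$ if $s_ibg_{ik}\le-\gamma$, or if $s_ic_jg_{ij}\le-\gamma$ for some $j\le\ell$.
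- (III) $|t_i^{k,b}-s_i|\le\eta$ if $|g_{i0}|\ge4$, $s_ibg_{ik}\ge\gamma$, and $s_ic_jg_{ij}\ge\gamma$ for all $j\le\ell$.

The tables in steps 1 and 2 are treated as having depth $0$. Property (I) is Lemma 6(a).

In step 1, the values of $e_k$ are $\sqrt d\,\theta_{ik}$. The $i$-th value of $u^0$ has magnitude at most $1+\eta$. If $|g_{i0}|\ge4$, it is within $\eta$ of $s_i=\phi_{x_0}(\operatorname{sign}g_{i0})$, and then $\phi_x(s_i)=s_i$ at every scale. Now multiply the $i$-th value of $u^0+be_k/L$ by $s_i$. The result lies in $[-1/2,1-\eta]$ in case (II), and is at least $1+\eta$ in case (III). Lemma 6 gives both properties.

In an $\mathsf{And}$ step, if one of the two values is as in (II), the input has magnitude at most $\frac23(1+\eta+A\varepsilon)\le1-\eta$. If both are as in (III), the input has sign $s_i$ and magnitude at least $\frac43(1-\eta)\ge1+\eta$. So the properties propagate.

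**Accuracy.** Each call, together with the earlier calls in steps 1–2 and along its path in the tree, forms a chain of length $O(L^7)$. We work on the event that Lemma 5 holds for all these chains. We show by induction that every call in steps 1–3 has an admissible argument and satisfies $\|v\|\le\zeta$. By Lemma 5 and (6), such a call is accurate, and its output $o$ satisfies
$$\|o\|\le2\delta,\qquad\|\Theta^\top o\|\le3\zeta.\tag{8}$$

Consider the next call, with argument $u$ and values $t_i$. By (8), every input to $\mathsf{Thr}$ has norm at most $1$. Hence $\|u\|\le\max\{1/L,2A\delta\}\le1/2$, and Lemma 6(a) gives admissibility.

Let $S=S_c$ if the call computes a child of $c$, and let $S=[m]$ in steps 1–2. In either case $x\sqrt{|S|}\le2\zeta/L$, by (7). For $i\notin S$, every entry of the parent table satisfies (II). Lemma 6(c) then gives $|t_i|\le3A^2\varepsilon$, so
$$|x\phi_x(t_i)|\le(3A^2\varepsilon)^\alpha|\langle\theta_i,u\rangle|\qquad(i\notin S).$$
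Such indices occur only in step 3, where (8) gives $\|\Theta^\top u\|\le3A\zeta$. Therefore
$$\|v\|\le2^{\beta+1}\zeta/L+3A(3A^2\varepsilon)^\alpha\zeta+C\delta\sqrt{m/d}\le\zeta$$
when $C_3$ is large. This closes the induction.

**Candidates.** Call $i$ *isolated* in a run if three conditions hold: $|g_{i0}|\ge4$, $\min_{k\in[B]}|g_{ik}|\ge\gamma$, and $S_c=\{i\}$ for $c=(\operatorname{sign}g_{ik})_{k\in[B]}$. This has probability at least
$$\mathbb P(|g_{i0}|\ge4)\,(1-B\gamma-3m2^{-B}),$$
which is bounded below by a positive constant. These events are independent across runs. With high probability, every direction is isolated in some run.

For an isolated $i$, consider the leaf $s_ic$, and note that $S_{-c}=S_c$. The argument $u$ in step 4 is admissible. It has $|t_i-s_i|\le\eta$, $|t_j|\le A\varepsilon$ for $j\ne i$, and $\|\Theta^\top u\|\le3AL^2X_B$. Lemma 5(a) and (6) give
$$v_i/X_B=s_i+o(1),\qquad\|(v_j)_{j\ne i}\|/X_B\le3AL^2(A\varepsilon)^\alpha+C\delta=o(1).$$
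Also $\|\nu\|\le\delta X_B$. So the candidate is within $o(1)$ of $s_i\theta_i$.

**Pruning.** Play each candidate $\lceil L^4\rceil$ times, and keep it if its sample mean is at least $0.95^\alpha$. For a unit vector $z$,
$$f(\langle\theta_i,z\rangle)-\big(\|\Theta\|^2-\langle\theta_i,z\rangle^2\big)\le F(z)\le\|\Theta\|^2\max_j|\langle\theta_j,z\rangle|^\alpha.$$
For an isolated direction, $s_i=-1$ occurs only when $f$ is even, so $f(s_i)=1$. With high probability, the left inequality ensures that its candidate is kept. The right inequality ensures that every kept vector has absolute correlation at least $0.94$ with some direction.

Two kept vectors have absolute inner product at least $0.76$ if they belong to the same direction, and at most $0.65$ otherwise. Cluster them at threshold $0.7$ and output one vector per cluster. This finds all $m$ directions.

**Sample complexity.** Steps 1–2 make polylogarithmically many calls, and so does each node. Depth $\ell$ has $2^\ell\lesssim mX_\ell^2$ nodes, and pruning costs $\lesssim m$. The total is
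$$\lesssim\max_{x_0\le x\le1}(1+mx^2)\frac{d^2x^2}{f'(x)^2}.$$
By Assumption 2, $f'(y)/y$ is increasing. Since $m\le d$, it follows that $R_{\rm sum}(x)$ is within a constant factor of $f'(x)^2/(1+mx^2)$. Lemma 8 and Theorem 1 complete the proof. ∎

## 4 Additional discussions

**When adaptivity starts to help.** For a single direction and $p>2$, the hardest part of the burn-in period is its start. Under separate feedback, the bottleneck moves to $x^2\asymp m^{1/(p-1)}/d$. Below this level, Theorem 4 shows that no learner improves on the information rate of generic actions by more than logarithmic factors. Once $m\ge d^{p-1}$, the cost reaches the nonadaptive barrier $d^{p+1}$ of [RHJR24].

**What remains open.** For summed feedback with $m\ge d$, or without Assumption 2, we prove only the lower bound and do not claim that it is tight. Our lower bounds imply the same bounds for worst-case directions, but our upper bounds use the independent uniform prior. We have not optimized the logarithmic factors.

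## A Auxiliary lemmas

The first lemma collects standard facts; see [Ver18].

**Lemma 7.**

- *(i) The uniform laws on $\mathbb S^{d-1}$ and $\mathbb B^d$ are $(1/d)$-sub-Gaussian.*
- *(ii) A $\sigma^2$-sub-Gaussian vector in $\mathbb R^k$ has norm at most $4\sigma\sqrt k+2\sigma\sqrt{2u}$ with probability at least $1-e^{-u}$.*
- *(iii) A centered variable with $\mathbb P(|X|>s)\le2e^{1-ds^2/4}$ for all $s\ge0$ is $(C/d)$-sub-Gaussian.*
- *(iv) A $d\times m$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt m+u$ with probability at least $1-e^{-u^2/2}$.*
- *(v) We have $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. An average of $n$ i.i.d. variables of $\psi_1$-norm at most $K$ deviates from its mean by more than $Ku/\sqrt n$ with probability at most $2e^{-cu^2}$, for $0\le u\le\sqrt n$.*

**Lemma 8.** *Under Assumption 1, if $2x_0\le h\lesssim x_0$, then*
$$I_\bullet\asymp\max_{x_0\le x\le1}\frac{d^2x^2}{R_\bullet(x)}\asymp\max_{h\le x\le1/5}\frac{d^2x^2}{R_\bullet(x)}.$$

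*Proof.* The function $R_\bullet$ is nondecreasing, and $R_\bullet(h)\le2f'(h)^2\lesssim R_\bullet(x_0)$ by (1). So the two maxima are comparable. Since $\mathrm d(x^2)=2x^2\,\mathrm dx/x$, the quantity $I_\bullet$ is at most $L$ times the first maximum. Restricting the integral to $[x/2,x]$ shows that $I_\bullet$ is at least $3/4$ times the second. ∎

## B Deferred proofs in Section 3

### B.1 Proof of Lemma 5

Let $Y$ be one coordinate of a uniform point in $\mathbb B^d$. By the divergence theorem, as in [FKM05], the conditional mean of the output is $\Theta v$ with
$$v_j=\frac x{f'(x)}\,\mathbb E_Yf'(\langle\theta_j,u\rangle+\delta Y).$$
Let $\nu$ be the deviation from this mean.

(a) Assumptions 1 and 2 imply that $f\in C^2[-1,1]$ and
$$|f''(y)|\le\beta\,\frac{f'(x)}x\max\{1,|y|/x\}^\beta.$$
Hence $|v_j-x\phi_x(t_j)|\le\beta\delta\,\mathbb E[|Y|(2+|Y|/x)^\beta]\le C\delta x_0$, using $x\ge x_0$ and Lemma 7(i).

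(b) Condition on the past and on $\Theta$ with $\|\Theta\|^2\le2$. Then $D(\xi)$ has bounded $\psi_2$-norm. For a fixed unit vector $z$, the variable $\frac d{2\delta^2}D(\xi)\langle\xi,z\rangle$ has $\psi_1$-norm at most $C\sqrt d/\delta$. Since $f'(x)\le(\beta+1)x$, we have $n_x\ge L^2$. By Lemma 7(v), with high probability,
$$|\langle\nu,z\rangle|\le\frac x{f'(x)}\cdot\frac{L\sqrt d}{\delta\sqrt{n_x}}\le\delta x_0.$$
Apply this to all $\theta_i$ and all coordinate vectors. Using $\lceil x^{-2}\rceil$ times as many probes gains a factor $x$.

(c) Fix $i$ and let $q=\sum_{j\ne i}v_j\theta_j$, so that $\langle\theta_i,\Theta v\rangle-v_i=\langle\theta_i,q\rangle$. The vector $q$ is a function of $(\theta_j)_{j\ne i}$ and of the data $(\xi,D(\xi))$ from the earlier calls of the chain.

Let $\mathbb Q$ be the joint law of $\Theta$ and these data when the $i$-th summand is deleted from $F$. Under $\mathbb Q$, the direction $\theta_i$ is independent of $q$. So the event $\mathcal B=\{|\langle\theta_i,q\rangle|>\frac12\delta^{-2}x\|q\|\}$ has
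$$\mathbb Q(\mathcal B)\le2\exp(-dx^2\delta^{-4}/8).$$

Let $\Delta$ denote the contribution of the $i$-th summand to an observation $D(\xi)$. Let $\mathcal E$ be the event that all earlier arguments are admissible and all earlier probes have $|\langle\theta_i,\xi\rangle|\le\delta Lx_0$. The condition on the probes holds with high probability. On $\mathcal E$, a probe in a call of scale $x'\le x$ has $|\Delta|\le2\delta Lx_0f'(3x')$. Summing over the chain and using (1),
$$\sum\Delta^2\le V:=CL^{12}dx^2\delta^{-2}.$$

The likelihood ratio of the true law to $\mathbb Q$ is $Z=\exp(\frac12\sum\Delta z-\frac14\sum\Delta^2)$, where the $z$ are the $\mathcal N(0,2)$ noises under $\mathbb Q$. Each $\Delta$ is determined before its noise is drawn, so $\exp(\sum\Delta z-\sum\Delta^2)$ has $\mathbb Q$-mean one. Thus $\mathbb E_{\mathbb Q}[Z^2\mathbb 1_{\mathcal E}]\le e^{V/2}$. By Cauchy–Schwarz and $dx^2\ge1$,
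$$\mathbb P(\mathcal B\cap\mathcal E)^2\le e^{V/2}\,\mathbb Q(\mathcal B)\le e^{-L^2}$$
when $C_3\ge7$. Since $\|q\|\le2\|v\|$ with high probability, (c) follows. ∎

### B.2 Proof of Lemma 6

Write $\phi=\phi_x$. It is even or odd, $\phi(1)=1$, and $1+\alpha\le t\phi'(t)/\phi(t)\le\beta$ on $(0,2]$.

**A map that stabilizes $1$.** Put $\lambda=1/(\beta2^{\beta+1})$ and $\kappa(t)=t+\lambda(t-\phi(t))$. Then $\kappa'\in[1/2,2]$ on $[-2,2]$, and $\kappa$ fixes $0$ and $1$. Comparing $\phi(t)$ with $t^{1+\alpha}$ gives
$$\begin{aligned}\kappa(t)&\ge\big(1+\lambda(1-2^{-\alpha})\big)\,t&&\text{on }[0,\tfrac12],\\ |\kappa(t)-1|&\le(1-\lambda\alpha/2)\,|t-1|&&\text{on }[\tfrac12,2].\end{aligned}\tag{9}$$

Let $\psi=\kappa^{\circ J}\circ\phi$. It has the parity of $\phi$ and is increasing on $[0,1+\eta]$. Since $\phi$ maps $[1/L,1+\eta]$ into $[L^{-\beta},3/2]$, (9) lets us choose $J=O(\log L)$ so that
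$$|\psi(t)-1|\le\eta/2\qquad(1/L\le t\le1+\eta).\tag{10}$$

**The threshold.** Let $c_1\le1/2$ be a small constant, and define $\bar t$ by $\psi(\bar t)=c_1$. By (10), $\bar t<1/L$. For $0<t\le\bar t$, the points $y_k=\kappa^{\circ k}(\phi(t))$, $k\le J$, grow geometrically and stay below $c_1$. Thus $\sum_ky_k^\alpha\le Cc_1^\alpha$.

On $(0,1]$ we have $y\kappa'(y)/\kappa(y)\ge1-\beta y^\alpha$. For $c_1$ small enough, the chain rule gives
$$\frac{t\psi'(t)}{\psi(t)}\ge(1+\alpha)(1-C\beta c_1^\alpha)\ge1+\frac\alpha2\qquad(0<t\le\bar t).$$
So $\psi(t)/t$ increases from $0$ to a value above $1$ on $(0,\bar t]$, and $\psi$ has a unique fixed point $t_*$ there. From $\psi(t)\le2^Jt^{1+\alpha}$ we get $t_*\ge2^{-J/\alpha}=L^{-O(1)}$. Integrating the last display, and using monotonicity beyond $\bar t$,
$$\begin{aligned}\psi(t)&\le(1-\alpha\eta/2)\,t&&\text{for }0\le t\le(1-\eta)t_*,\\ \psi(t)&\ge\min\{(1+\alpha\eta/4)\,t,\ c_1\}&&\text{for }(1+\eta)t_*\le t\le1+\eta.\end{aligned}\tag{11}$$

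**The program.** Start from $z_0=t_*t$ and apply $\psi$ a total of $\lceil L^4\rceil$ times, producing $z_1,z_2,\dots$. Each application uses $J+1$ calls, and all coefficient sums are at most $2^J$.

If $|z_j|\le1+\eta$, the exact intermediate values of the next application lie in $[-3/2,3/2]$. Since $\kappa$ is $2$-Lipschitz, the computed values differ from them by at most $\varepsilon_1=2^{J+1}\varepsilon$. Choose $C_2$ so large that $\varepsilon\le1/A$ implies $\varepsilon_1\le\alpha\eta t_*/8$. Then all arguments lie in $[-2,2]$, and (10) gives $|z_{j+1}|\le1+\eta$. As $|z_0|\le1$, this proves (a).

If $|t|\ge1+\eta$, then (11) gives $|z_{j+1}|\ge\min\{(1+\alpha\eta/8)|z_j|,\ c_1/2\}$, and $z_{j+1}$ has the sign of $\phi(z_j)$. After $O(L^3\log L)$ applications, $|z_j|\ge1/L$. By (10), all later iterates are within $\eta$ of $\phi(\operatorname{sign}t)$. This proves (b).

If $|t|\le1-\eta$, then (11) keeps $|z_j|\le(1-\eta)t_*$ and gives
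$$|z_j|\le(1-\alpha\eta/2)^j|z_0|+2\varepsilon_1/(\alpha\eta).$$
At the last step the first term is at most $d^{-\alpha/2}\le\varepsilon$. All intermediate arguments have magnitude at most $2^J|z_j|+\varepsilon_1$. Increasing $C_2$ if necessary proves (c). ∎

## References

- [CFH+24] F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction: a unifying lower bound framework and characterization for bandit learnability. arXiv:2410.05117.
- [DHS23] Y. Du, L. Huang, W. Sun. Multi-task representation learning for pure exploration in linear bandits. arXiv:2302.04441.
- [Eld20] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.
- [FKM05] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
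- [FVD21] M. Fornasier, J. Vybíral, I. Daubechies. Robust and resource efficient identification of shallow neural networks by fewest samples. *Information and Inference*, 2021.
- [GPW17] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.
- [HHK+21] B. Huang, K. Huang, S. M. Kakade, J. D. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518.
- [LH21] T. Lattimore, B. Hao. Bandit phase retrieval. arXiv:2106.01660.
- [OSSW24] K. Oko, Y. Song, T. Suzuki, D. Wu. Learning sum of diverse features: computational hardness and efficient gradient-based training for ridge combinations. arXiv:2406.11828.
- [RH26] N. Rajaraman, Y. Han. Interactive learning of single-index models via stochastic gradient descent. arXiv:2602.17876.
- [RHJR24] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. *Annals of Statistics*, 2024. arXiv:2302.06025.
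- [SER18] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [vN56] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.
- [VX15] S. Vempala, Y. Xiao. Max vs min: tensor decomposition and ICA with nearly linear sample complexity. *COLT*, 2015.
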